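\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bt}{\boldsymbol{\vartheta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Optimal rates of convergence under a margin condition for
over-parametrized convolutional neural network image classifiers learned by
gradient descent}

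\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{Abstract}\\
Image classification is studied in a model where the a posteriori probability
is the average of a $p$-smooth function over all $\kappa\times\kappa$ patches
of the image. A classifier is built from logarithmically many over-parametrized
convolutional neural networks of polynomial size, all of whose weights are
trained by polynomially many gradient descent steps. Under a margin condition
with exponent $\alpha\geq 0$ its excess misclassification risk is shown to be
at most of order $n^{-p(1+\alpha)/(p(2+\alpha)+d^*)}$, where
$d^*\leq\kappa^2$ is the dimension of the set of patches, provided
$\alpha(d^*-2p)<4p+d^*$. This includes all $p>0$ if $\alpha\leq 1$, and all
$\alpha$ if $p\geq d^*/2$. The bound has no logarithmic factor, requires no
density and does not depend on the size of the image. It is matched by a
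minimax lower bound and can be attained without knowing $p$, $\alpha$ or $d^*$.

\section{Introduction}

\subsection{Scope of this paper}
Convolutional neural networks (CNNs) are a standard tool for assigning classes
to images. They are usually over-parametrized and trained by gradient descent,
whereas much of their statistical theory concerns empirical risk minimizers.
Kohler, Krzy\.zak and Walter (2024) obtained a rate of convergence for a CNN
classifier trained by gradient descent. If the a posteriori probability is an
average over $\kappa\times\kappa$ patches of a function with H\"older exponent
$p\in[1/2,1]$, they bound the excess misclassification risk by a constant times
\begin{equation}\label{old}
n^{-\frac{1}{2\kappa^2+2}+\epsilon}.
\end{equation}
This bound does not improve if the function is smoother, if few images are
ambiguous, or if the patches lie in a set of low dimension. Our aim is to show
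that CNNs of the same topology, trained by gradient descent, can exploit all
three properties in an optimal way.

\subsection{Image classification}
Let $d_1,d_2\in\N$. An image is an element $\bx$ of
$[0,1]^{\{1,\dots,d_1\}\times\{1,\dots,d_2\}}$. Let $\bX$ be a random image
with class $Y\in\{0,1\}$, and let
$\D_n=\{(\bX_1,Y_1),\dots,(\bX_n,Y_n)\}$ consist of independent copies of
$(\bX,Y)$. We write $\eta(\bx)=\PROB\{Y=1|\bX=\bx\}$ for the a posteriori
probability and $f^*=1_{\{\eta>1/2\}}$ for the Bayes classifier, which has the
smallest possible misclassification risk. A classifier $f_n$ computed from
$\D_n$ is judged by its excess risk
\[
\Ex(f_n)=\PROB\{f_n(\bX)\neq Y\}-\PROB\{f^*(\bX)\neq Y\},
\]
where the probability also refers to $\D_n$ and to any randomization used in
$f_n$.

Fix $\kappa\in\N$ with $\kappa\leq\min\{d_1,d_2\}$, and put $d=\kappa^2$ and
$I=\{0,\dots,\kappa-1\}^2$. The patches of $\bx$ are the subimages
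$\bx_{(i,j)+I}$, which we regard as points of $[0,1]^d$. The average of a
function $h$ over the patches is denoted by
\[
\bar h(\bx)=\frac{1}{(d_1-\kappa+1)(d_2-\kappa+1)}
\sum_{i=1}^{d_1-\kappa+1}\ \sum_{j=1}^{d_2-\kappa+1}h(\bx_{(i,j)+I}).
\]

\begin{definition}\normalfont
Let $p>0$, $\alpha\geq0$, $d^*\in\{1,\dots,\kappa^2\}$ and $C\geq1$. The class
$\PP(p,\alpha,d^*,C)$ consists of all distributions of $(\bX,Y)$ with the
following properties.
\begin{itemize}
\item[(A1)] \textbf{Average-pooling model.} $\eta=\bar f$ for some
$(p,C)$--smooth $f:\R^d\to\R$ (cf.\ Subsection \ref{notation}).
\item[(A2)] \textbf{Margin condition.}
$\PROB\{|\eta(\bX)-1/2|\leq y\}\leq C\cdot y^\alpha$ for all $y>0$.
\item[(A3)] \textbf{Dimension of the patches.} Almost surely all patches of
$\bX$ lie in a compact set $\M\subseteq[0,1]^d$ which, for each $0<h\leq1$,
can be covered by at most $C\cdot h^{-d^*}$ axis-parallel cubes of side length
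$h$.
\end{itemize}
\end{definition}

Condition (A1) is the model of Kohler, Krzy\.zak and Walter (2024), and (A2)
goes back to Mammen and Tsybakov (1999). For $\alpha=0$, $d^*=\kappa^2$ and
$C\geq2^d$, conditions (A2) and (A3) hold for every distribution. The set $\M$
is not known to the classifier.

\subsection{Convolutional neural networks}\label{cnn}
We use the topology from Theorem 1 in Kohler, Krzy\.zak and Walter (2024). It
has $L\geq2$ convolutional layers with the logistic activation function
$\sigma(x)=1/(1+e^{-x})$, followed by global average-pooling. The filters have
size $\kappa\times\kappa$ in the first layer and size $1\times1$ afterwards.
The numbers of channels are $k_1=\dots=k_{L-1}=2\kappa^2$ and $k_L=1$.

At a position where the image shows the patch $z\in[0,1]^d$, the channels of
layer $r$ therefore have the values
\[
o^{(r)}=\sigma\big(W^{(r)}o^{(r-1)}+b^{(r)}\big)\in[0,1]^{k_r}
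\quad(r=1,\dots,L),\qquad o^{(0)}=z,
\]
where $\sigma$ acts componentwise. We collect the filter weights $W^{(r)}$ and
the biases $b^{(r)}$ in a vector $\vartheta$ and put $g_\vartheta(z)=o^{(L)}$.
After pooling the output is $\bar g_\vartheta(\bx)$. Our over-parametrized
network is a linear combination of $K$ such networks,
\begin{equation}\label{net}
f_{\bw,\bt}(\bx)=\sum_{k=1}^K w_k\cdot\bar g_{\vartheta_k}(\bx),
\qquad \bw=(w_1,\dots,w_K)^T,\quad \bt=(\vartheta_1,\dots,\vartheta_K).
\end{equation}

\subsection{Main result}
We train $O(\log n)$ networks (\ref{net}) one after another, each on those
images about which its predecessors are undecided. We show that the resulting
classifier satisfies
\begin{equation}\label{rate}
\Ex(f_n)\leq c\cdot n^{-\frac{p(1+\alpha)}{p(2+\alpha)+d^*}}
\end{equation}
on $\PP(p,\alpha,d^*,C)$, with $c$ independent of $d_1$ and $d_2$, whenever
\begin{equation}\label{range}
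\alpha\cdot(d^*-2p)<4p+d^*.
\end{equation}
No classifier has a better rate, whatever the size of the image. Under (A1)
alone a single network suffices, and (\ref{old}) is replaced by the optimal rate
$n^{-p/(2p+\kappa^2)}$ for every $p>0$.

For $\alpha>0$ the usual passage through the $L_2$ error is too weak to give
(\ref{rate}). Even the optimal $L_2$ error $n^{-2p/(2p+d^*)}$, inserted in the
comparison inequality of Audibert and Tsybakov (2007, Lemma 5.2), yields only
\begin{equation}\label{l2route}
n^{-\frac{p(1+\alpha)}{p(2+\alpha)+d^*+\alpha d^*/2}}.
\end{equation}
Local averaging in the space of patches is not available either, since a label
carries information only about the average of $f$ over many patches. Our main
tool is a bound on the probability that a trained network errs by more than a
given amount at a new image (Lemma \ref{letail}). It needs no density of
$\bX$, so it applies to the irregular sets on which earlier networks are
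undecided.

\subsection{Discussion of related results}
Rates for CNN image classifiers which minimize an empirical risk were derived
in max-pooling models by Kohler, Krzy\.zak and Walter (2022) and Kohler and
Langer (2025). Kohler, Krzy\.zak and S\"anger (2024) treated stochastic
gradient descent in such a model. Bietti (2022) obtained rates governed by the
patch dimension for ridge regression with pooled convolutional kernels. For
CNNs trained by gradient descent in the average-pooling model we know of no
published improvement of (\ref{old}).

More is known for feedforward networks in regression. Kohler (2026) showed that
gradient descent achieves the $L_2$ error $n^{-2p/(2p+d)+\epsilon}$ in
dimension $d$ for all $p\geq1/2$. Kohler, Krzy\.zak and Molinero R\"omer
(2026a, 2026b) extended this to data on or near a manifold and reduced the
factor $n^\epsilon$ to a power of $\log n$. Analogues of these results for
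CNNs would lead to (\ref{l2route}), up to these factors.

The exponent in (\ref{rate}) was found by Audibert and Tsybakov (2007) for
H\"older smooth a posteriori probabilities when the design density is not
bounded from below. Their classifier minimizes the empirical misclassification
risk over a net of exponential size. Kim, Ohn and Kim (2021) and Zhang, Shi and
Zhou (2025) reach such exponents, up to logarithmic factors, with networks that
globally minimize the empirical hinge loss. None of these results provides an
efficient algorithm. Hu et al.\ (2022) analyze gradient descent for shallow
networks under a margin condition, with smoothness defined through the neural
tangent kernel.

Several ingredients of our proof are known. Cascades of image classifiers were
used by Viola and Jones (2001). Refitting on a shrinking region of uncertainty
is a central idea in active learning, see Balcan, Broder and Zhang (2007),
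Minsker (2012) and Ganju et al.\ (2025). As in Kohler, Krzy\.zak and Walter
(2024), the inner weights move only slightly during training, which links our
networks to random features (Rahimi and Recht (2008)). Lemma \ref{leridge}
builds on the leave-one-out and exchangeability arguments of Forster and
Warmuth (2002) and Mourtada and Rosasco (2022), and on ridge leverage scores
(El Alaoui and Mahoney (2015)). Lemma \ref{leappr} uses a Littlewood--Paley
decomposition and an extension in the spirit of Whitney (cf.\ Stein (1970)).
The lower bound adapts the hypercube construction of Audibert and Tsybakov
(2007) to images. That splitting of the sample adapts to the margin is also
known (cf.\ Massart (2007, Chapter 8)).

\subsection{Notation}\label{notation}
We write $\|\cdot\|$ for the Euclidean norm, $\dist$ for the Euclidean
distance, $x_+=\max\{x,0\}$, and $\|h\|_1$, $\|h\|_2$, $\|h\|_\infty$ for the
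Lebesgue norms of $h:\R^d\to\R$. The Fourier transform $\hat h$ is normalized
such that it turns the convolution $*$ into a product. For integers $j$ we put
$h^{[j]}(z)=2^{jd}h(2^jz)$. Partial derivatives are written $\partial^\nu$,
where $\nu\in\N_0^d$ has order $|\nu|$.

Let $q$ be the largest integer less than $p$. We call $f:\R^d\to\R$
$(p,C)$--smooth if it is $q$ times continuously differentiable,
\[
|\partial^\nu f(z)-\partial^\nu f(z')|\leq C\cdot\|z-z'\|^{p-q}
\qquad(z,z'\in\R^d,\ |\nu|=q),
\]
and $|\partial^\nu f|\leq C$ on $[0,1]^d$ for $|\nu|\leq q$. The last
requirement can always be met by enlarging $C$. If $p\leq1$ and
$0\leq\bar f\leq1$, the H\"older condition already implies
$|f|\leq1+C\kappa^p$ on $[0,1]^d$.

The letter $c$ stands for positive constants which may change from line to
line. These constants, the numbered constants and the meaning of ``$n$
sufficiently large'' depend only on $\kappa$, $L$, $p$, $\alpha$, $d^*$, $C$
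and the parameter $s$ introduced below. They never depend on $d_1$, $d_2$, $K$
or $n$.

\subsection{Outline}
Section \ref{se2} describes the classifier, Section \ref{se3} states the upper
and lower bounds, and Section \ref{se4} proves them.

\section{Definition of the estimate}\label{se2}
Let $n\geq2$, $d^*\in\{1,\dots,d\}$ and $s>d^*/2$. Put
\[
N=n^{d/d^*},\qquad J_n=\Big\lfloor\frac{\log_2 n}{d^*}\Big\rfloor,\qquad
Z=\sum_{j=0}^{J_n}2^{j(d+d^*-2s)},\qquad \pi_j=\frac{2^{j(d+d^*-2s)}}{Z},
\]
and let $K$ be any integer with $K\geq N^8$. Note that $n\leq N$ and
$Z\leq\sum_{j\leq J_n}2^{jd}\leq2N$.

We first describe the initialization of a network (\ref{net}). We set
$\bw^{(0)}=0$. For $k=1,\dots,K$ we draw a scale $j_k\in\{0,\dots,J_n\}$ with
$\PROB\{j_k=j\}=\pi_j$, and a center $U_k\in\R^d$ with standard Cauchy
components. All scales and all components are independent of each other and of
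the data. Given $(j_k,U_k)=(j,u)$, the vector $\vartheta_k^{(0)}$ is defined as
follows.
\begin{itemize}
\item The $2d$ channels of the first layer compute
$\sigma\big(1\pm2^j(z^{(i)}-u^{(i)})/N\big)$, $i=1,\dots,d$.
\item In the second layer all filter weights equal $N^2$ and all biases equal
$-2dN^2\sigma(1)$.
\item In any further layer all filter weights equal $1/(2d)$ and all biases are
zero.
\end{itemize}

Next we describe the training of one network. It depends on $m$ observations,
say $(\bX_1,Y_1),\dots,(\bX_m,Y_m)$, on a measurable set $A$ of images and on a
number $\Lambda>0$. With
\[
\mu=\frac{K}{m\Lambda Z},\qquad Q=1+\frac K\mu,\qquad
\lambda=\frac{1}{2\mu Q},\qquad T=\lceil3Q\log N\rceil
\]
we consider the penalized empirical $L_2$ risk
\[
F(\bw,\bt)=\frac1m\sum_{i=1}^m1_A(\bX_i)\cdot|Y_i-f_{\bw,\bt}(\bX_i)|^2
+\mu\cdot\|\bw\|^2
\]
and update all weights by
\[
(\bw^{(t+1)},\bt^{(t+1)})=(\bw^{(t)},\bt^{(t)})
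-\lambda\cdot\nabla F(\bw^{(t)},\bt^{(t)})\qquad(t=0,\dots,T-1).
\]
We call $\hat\eta=f_{\bw^{(T)},\bt^{(T)}}$ the network trained on $A$ with
parameter $\Lambda$.

Finally we define the classifier. Let $S\in\N$ and
$\Lambda_1,\dots,\Lambda_S>0$, take disjoint blocks of sizes $n_1,\dots,n_S$
from $\D_n$, and put $\delta_l=2^{1-l}$. Let $A_1$ be the set of all images.
For $l=1,\dots,S$ let $\eta_{n,l}$ be the network trained on $A_l$ with
parameter $\Lambda_l$, using the $l$-th block and a new independent
initialization (set $\eta_{n,l}=0$ if the block is empty), and let
\[
A_{l+1}=\{\bx\in A_l\,:\,|\eta_{n,l}(\bx)-1/2|\leq\delta_l\}.
\]
An image is classified by the last network which it reaches: with
$l(\bx)=\max\{l\leq S:\bx\in A_l\}$ we set
\[
f_n(\bx)=\begin{cases}1,&\mbox{if }\eta_{n,l(\bx)}(\bx)\geq1/2,\\
0,&\mbox{otherwise.}\end{cases}
\]
For $S=1$ this is the plug-in classifier of a single network.

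\section{Main result}\label{se3}

\begin{theorem}\label{th1}
Let $d_1,d_2,\kappa,L\in\N$ with $\kappa\leq\min\{d_1,d_2\}$ and $L\geq2$, and
let the distribution of $(\bX,Y)$ belong to $\PP(p,\alpha,d^*,C)$. Define $f_n$
as in Section \ref{se2} with
\begin{equation}\label{srange}
\max\{p,d^*/2\}<s\leq2p+d^*,
\end{equation}
and put $\zeta=(2p+d^*-2s)/p$.

\noindent
\textbf{a)} Assume (\ref{range}) and choose $s$ such that in addition
\begin{equation}\label{supper}
s<\frac{p(2+\alpha)+d^*}{1+\alpha},
\end{equation}
which is possible by (\ref{range}). Let $S$ be the largest integer with
$2^{1-S}\geq n^{-p/(p(2+\alpha)+d^*)}$, let $\Lambda_l$ be any number in
$[\delta_l^\zeta/2,\delta_l^\zeta]$, and set
\begin{equation}\label{blocks}
n_l=\Big\lfloor\frac{n}{2(S-l+1)^2}\Big\rfloor\qquad(l=1,\dots,S).
\end{equation}
Then
\[
\PROB\{f_n(\bX)\neq Y\}-\PROB\{f^*(\bX)\neq Y\}
\leq c_1\cdot n^{-\frac{p(1+\alpha)}{p(2+\alpha)+d^*}}.
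\]
\textbf{b)} Let $\alpha\geq0$ be arbitrary and set $S=1$, $n_1=n$ and
$\Lambda_1=n^{-\zeta p/(2p+d^*+\alpha s)}$. Then
\[
\PROB\{f_n(\bX)\neq Y\}-\PROB\{f^*(\bX)\neq Y\}
\leq c_1\cdot n^{-\frac{p(1+\alpha)}{2p+d^*+\alpha s}}.
\]
The constant $c_1$ depends only on $\kappa$, $L$, $p$, $\alpha$, $d^*$, $C$ and
$s$.
\end{theorem}

The rate in part a) is optimal for every size of the image.

\begin{theorem}\label{th2}
Let $\kappa\in\N$, $p>0$, $\alpha\geq0$ and $d^*\in\{1,\dots,\kappa^2\}$. There
are $C_0,c_2>0$ such that for all $C\geq C_0$, all $d_1,d_2\geq\kappa$, all
$n\in\N$ and every (possibly randomized) classifier $\tilde f_n$
\[
\sup_{\PP(p,\alpha,d^*,C)}\Ex(\tilde f_n)
\geq c_2\cdot n^{-\frac{p(1+\alpha)}{p(2+\alpha)+d^*}}.
\]
\end{theorem}

The parameters can be chosen by splitting of the sample. From the first
$n'=\lceil n/2\rceil$ observations we compute the classifiers of Section
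\ref{se2}, with $n'$ in place of $n$, with $K=\lceil N^8\rceil$ and with block
sizes (\ref{blocks}), for
\begin{itemize}
\item all $d^*\in\{1,\dots,\kappa^2\}$ and all $S\leq1+\log_2n$,
\item all fractions $s>d^*/2$ with numerator and denominator in
$\{1,\dots,\lceil\log n\rceil\}$,
\item all sequences $\Lambda_l=\delta_l^{i/S}$, where $i$ is an integer with
$|i|\leq2\log_2n$.
\end{itemize}
Among these $O((\log n)^4)$ candidates let $\hat f_n$ be one which makes the
fewest errors on the remaining observations.

\begin{theorem}\label{th3}
For all $p$, $\alpha$, $d^*$ satisfying (\ref{range}) and all $C\geq1$ there is
a constant $c_3$, not depending on $d_1$, $d_2$ and $n\geq3$, such that
\[
\sup_{\PP(p,\alpha,d^*,C)}\Ex(\hat f_n)
\leq c_3\cdot n^{-\frac{p(1+\alpha)}{p(2+\alpha)+d^*}}.
\]
\end{theorem}

\noindent
\textbf{Remark 1.} With $\alpha=0$ and $d^*=\kappa^2$, Theorem \ref{th1} b)
gives the rate $n^{-p/(2p+\kappa^2)}$ for one network under (A1) alone. This is
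faster than (\ref{old}) for all $p\geq1/2$. For instance, for $\kappa=2$ and
$p=1$ the rate $n^{-1/10+\epsilon}$ becomes $n^{-1/6}$. If moreover
$\alpha=1$, part a) gives $n^{-2/7}$, while (\ref{l2route}) is $n^{-2/9}$. For
$\alpha>0$ and $s<p+d^*/2$ already the single network of part b) improves on
(\ref{l2route}).

\medskip\noindent
\textbf{Remark 2.} For $d^*=\kappa^2$ it suffices to take $K=n^8$, and each
network is trained with $O(n^3\log n)$ steps, whatever the value of $\kappa$.
The bound (\ref{old}) requires $K/n^{2\kappa^2+7}\to\infty$ and more than
$K^{3/2}$ steps. Our initialization, penalty weight and stepsize differ from
those used for (\ref{old}), and we make no claim about uniformly distributed
initial weights.

\medskip\noindent
\textbf{Remark 3.} Condition (\ref{range}) can fail only if both $\alpha>1$ and
$p<d^*/2$. Since (A2) remains true when $\alpha$ is decreased, Theorems
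\ref{th1} and \ref{th3} then give the rate $n^{-2p/d^*+\epsilon}$ for every
$\epsilon>0$. This falls short of the lower bound. We do not know whether the
lower bound can be attained in polynomial time in that range.

\section{Proofs}\label{se4}

\subsection{Auxiliary results}
In this subsection the distribution of $(\bX,Y)$ belongs to
$\PP(p,\alpha,d^*,C)$ and $s$ satisfies (\ref{srange}). We put
\[
\gamma=d^*/p,\qquad\theta=p/s\in(0,1),\qquad\Delta=|\eta(\bX)-1/2|,
\]
and we let $q_0$ be the smallest integer greater than $2p+d$. By $\X$ we denote
the set of images all of whose patches lie in $\M$, so $\bX\in\X$ almost
surely. The density $\varphi$ of $U_k$ satisfies
$c(1+\|u\|)^{-2d}\leq\varphi(u)\leq1$. We write $g_{j,u}$ for the function
$g_{\vartheta_k^{(0)}}$ in case $(j_k,U_k)=(j,u)$, and
\[
\bg(\bx)=\big(\bar g_{j_1,U_1}(\bx),\dots,\bar g_{j_K,U_K}(\bx)\big)^T
\in[0,1]^K.
\]
Finally, $\bw^*$ is the minimizer of the quadratic function
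$F(\cdot,\bt^{(0)})$.

\begin{lemma}\label{le1}
Every classifier $h$ which is independent of $(\bX,Y)$ satisfies
$\Ex(h)=2\cdot\EXP\{\Delta\cdot1_{\{h(\bX)\neq f^*(\bX)\}}\}$.
\end{lemma}

\noindent
\textbf{Proof.} See Theorem 2.2 in Devroye, Gy\"orfi and Lugosi (1996).
\hfill$\Box$

\medskip
The next lemma reduces gradient descent to ridge regression.

\begin{lemma}\label{legd}
Let $1\leq m\leq n$ and $0<\Lambda\leq n$. For $n$ sufficiently large we have,
for all data, all values of the random initialization, all $A$ and all images
$\bx$,
\[
|\hat\eta(\bx)-\bg(\bx)^T\bw^*|\leq1/n.
\]
\end{lemma}

\noindent
\textbf{Proof.} By the chain rule, a partial derivative of $g_\vartheta(z)$
with respect to a component of $\vartheta$ is a sum of at most $c$ products.
Each product consists of numbers in $[0,1]$ and of at most one filter weight
from each of the layers $2,\dots,L$. If
$\|\vartheta-\vartheta_k^{(0)}\|\leq1$, these weights are bounded by $N^2+1$ in
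the second layer and by $2$ in later layers. For such $\vartheta$ we thus have
$\|\nabla_\vartheta\bar g_\vartheta(\bx)\|\leq B$, where $B=cN^2$. From
$m\Lambda Z\leq2N^3$ we get
\begin{equation}\label{sizes}
\mu\geq N^5/2,\qquad Q\leq3N^3,\qquad T\leq cN^3\log N.
\end{equation}
Hence for $n$ sufficiently large
\[
\rho:=\frac{12TB}{\mu^{3/2}\sqrt Q}\leq1\qquad\mbox{and}\qquad
\varepsilon:=\frac{7\sqrt QB\rho}{\mu}=\frac{84TB^2}{\mu^{5/2}}
\leq\frac{1}{\sqrt\mu}.
\]
We show by induction that for $t=0,\dots,T$
\begin{equation}\label{ind}
\|\bt^{(t)}-\bt^{(0)}\|\leq\frac{t\rho}{T}\qquad\mbox{and}\qquad
\|\bw^{(t)}-\bw^*\|\leq\frac{(1-1/Q)^t}{\sqrt\mu}+\varepsilon.
\end{equation}
For $t=0$ this follows from $\mu\|\bw^*\|^2\leq F(0,\bt^{(0)})\leq1$. Suppose
(\ref{ind}) holds for $t$, and define $\bg_t$ like $\bg$ with $\bt^{(t)}$ in
place of $\bt^{(0)}$. Then
\begin{equation}\label{cons}
\|\bw^{(t)}\|\leq3/\sqrt\mu,\qquad\|\bg_t(\bx)-\bg(\bx)\|\leq B\rho,
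\end{equation}
and the residuals $e_i=\bg_t(\bX_i)^T\bw^{(t)}-Y_i$ satisfy
$|e_i|\leq1+3\sqrt{K/\mu}\leq4\sqrt Q$. Consequently
\[
\lambda\|\nabla_{\bt}F(\bw^{(t)},\bt^{(t)})\|
\leq\lambda\cdot8\sqrt Q\cdot B\|\bw^{(t)}\|\leq\rho/T,
\]
which gives the first inequality for $t+1$. Furthermore,
$\nabla_\bw F(\bw^{(t)},\bt^{(t)})-\nabla_\bw F(\bw^{(t)},\bt^{(0)})$ equals
\[
\frac2m\sum_{i=1}^m1_A(\bX_i)\Big(e_i\cdot(\bg_t-\bg)(\bX_i)
+\big((\bg_t-\bg)(\bX_i)^T\bw^{(t)}\big)\cdot\bg(\bX_i)\Big),
\]
whose norm is at most $14\sqrt QB\rho=\varepsilon/(\lambda Q)$. The Hessian of
$F(\cdot,\bt^{(0)})$ has its eigenvalues in $[2\mu,2\mu Q]$. Therefore
\[
\|\bw^{(t+1)}-\bw^*\|\leq(1-1/Q)\cdot\|\bw^{(t)}-\bw^*\|+\varepsilon/Q,
\]
and the induction is complete. By (\ref{sizes}), and by (\ref{ind}) and
(\ref{cons}) for $t=T$,
\begin{align*}
|\hat\eta(\bx)-\bg(\bx)^T\bw^*|
&\leq\frac{3B\rho}{\sqrt\mu}+\sqrt K\|\bw^{(T)}-\bw^*\|\\
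&\leq\sqrt Q\Big(e^{-T/Q}+\frac{120TB^2}{\mu^2}\Big)
\leq c\cdot\frac{\log N}{N^{3/2}},
\end{align*}
which is at most $1/n$ for $n$ sufficiently large.\hfill$\Box$

\medskip
Up to a constant and a small error, the initial networks are shifted and
dilated copies of one function.

\begin{lemma}\label{lebump}
There are $\psi_\infty\in[0,1]$ and an even, strictly positive Schwartz
function $\psi$ on $\R^d$, both depending only on $L$ and $d$, such that for
all $j$, $u$ and $z$
\[
|g_{j,u}(z)-\psi_\infty-\psi(2^j(z-u))|\leq c/N^2.
\]
\end{lemma}

\noindent
\textbf{Proof.} The function
\[
\tau(h)=2\sigma(1)-\sigma(1+h)-\sigma(1-h)
=\frac{\sinh1}{\cosh1+1}-\frac{\sinh1}{\cosh1+\cosh h}
\]
satisfies $\tau(h)\geq c\min\{h^2,1\}$ and $|\tau(h)-\tau_0h^2|\leq ch^4$ on
$\R$, where $\tau_0=-\sigma''(1)>0$. Let $\Psi(x)$ be the result of applying
$\sigma$ to $-x$ exactly $L-1$ times. With $y=2^j(z-u)$ we have
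\[
g_{j,u}(z)=\Psi(x_1),\qquad\mbox{where }x_1=N^2\sum_{i=1}^d\tau(y^{(i)}/N).
\]
The function $\Psi$ decreases strictly to a limit $\psi_\infty$, and
$\Psi-\psi_\infty$ and each of its derivatives are $O(e^{-x})$ on
$[0,\infty)$. So $\psi(y)=\Psi(\tau_0\|y\|^2)-\psi_\infty$ is an even, positive
Schwartz function. For $x_2=\tau_0\|y\|^2$ we have
\[
|x_1-x_2|\leq c\|y\|^4/N^2\qquad\mbox{and}\qquad
\min\{x_1,x_2\}\geq c'\min\{\|y\|^2,N^2\}
\]
with a constant $c'>0$. If $\|y\|\leq N$, the mean value theorem gives
$|\Psi(x_1)-\Psi(x_2)|\leq c\|y\|^4e^{-c'\|y\|^2}/N^2\leq c/N^2$. Otherwise both
values are within $ce^{-c'N^2}$ of $\psi_\infty$.\hfill$\Box$

\medskip
We control the complexity of the network by showing that $\bg(\bx)$ is close to
a subspace of small dimension.

\begin{lemma}\label{lerank}
For every $M\in\N$ there is a linear subspace $V\subseteq\R^K$, depending on the
initial weights, such that $\dim V\leq cM^{d^*}$ and
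\[
\EXP\Big(\frac{\dist(\bg(\bx),V)^2}{K}-c_4\cdot\frac{M^{d^*-2s}}{Z}\Big)_+
\leq\frac{c}{N^4}\qquad(\bx\in\X).
\]
\end{lemma}

\noindent
\textbf{Proof.} Partition $[0,1]^d$ into $M^d$ cubes of side length $1/M$. If
$2^j\leq M$, let $P_{j,u}$ coincide on each cube with the Taylor polynomial of
degree $q_0-1$ of $\psi_\infty+\psi(2^j(\cdot-u))$ around the center of the
cube. If $2^j>M$, let $P_{j,u}=\psi_\infty$. Let $V$ be the span of the vectors
$(P_{j_k,U_k}(z))_{k=1,\dots,K}$, $z\in\M$. By (A3) at most $3^dCM^{d^*}$ cubes
meet $\M$, hence $\dim V\leq cM^{d^*}$.

Since $\psi$ is a Schwartz function, Taylor's theorem and Lemma \ref{lebump}
give for $z\in[0,1]^d$
\[
|g_{j,u}(z)-P_{j,u}(z)|
\leq c\cdot\min\{1,2^j/M\}^{q_0}\cdot(1+2^j\|z-u\|)^{-d}+c/N^2.
\]
Using $\varphi\leq1$ and $0<2s-d^*<2q_0$ we obtain
\begin{align*}
\EXP|g_{j_k,U_k}(z)-P_{j_k,U_k}(z)|^2
&\leq\frac cZ\sum_{j=0}^\infty2^{j(d^*-2s)}\min\{1,2^j/M\}^{2q_0}+\frac{c}{N^4}\\
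&\leq c_4\cdot\frac{M^{d^*-2s}}{Z}+\frac{c}{N^4}.
\end{align*}
Let $\bx\in\X$ and $R_k=\bar g_{j_k,U_k}(\bx)-\bar P_{j_k,U_k}(\bx)$. By
Jensen's inequality the last bound also holds for $\EXP R_k^2$. The vector
$(\bar P_{j_k,U_k}(\bx))_k$ is an average of elements of $V$, so
$\dist(\bg(\bx),V)^2\leq\sum_kR_k^2$. The $R_k$ are independent, identically
distributed and bounded by $c$. Thus
$\EXP|K^{-1}\sum_kR_k^2-\EXP R_1^2|\leq c/\sqrt K\leq c/N^4$, and the assertion
follows.\hfill$\Box$

\medskip
Next we approximate $\eta$ using small outer weights.

\begin{lemma}\label{leappr}
For every $J\in\{0,\dots,J_n\}$ there is $\bw\in\R^K$, depending on the initial
weights, such that $\EXP\|\bw\|^2\leq cZ2^{2J(s-p)}/K$ and
\[
\EXP|\bg(\bx)^T\bw-\eta(\bx)|^2\leq c\cdot(2^{-2Jp}+N^{-2})+\EXP\|\bw\|^2
\qquad(\bx\in\X).
\]
\end{lemma}

\noindent
\textbf{Proof.} The function $\hat\psi$ is real and even, and it is positive on
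an open ball around $0$. Let $\chi$ be a smooth even function with compact
support in this ball which equals one near $0$. Define real Schwartz functions
$G$, $G_0$, $G_1$ by
\[
\hat G=\chi,\qquad\hat G_0=\chi/\hat\psi,\qquad
\hat G_1=(\chi-\chi(2\,\cdot))/\hat\psi.
\]
Then $\int G=1$, all other moments of $G$ vanish, and all moments of $G_1$
vanish.

In the \emph{first step of the proof} we replace $f$ by a function $h$ which
agrees with $f$ on $\M$ and oscillates only near $\M$. After multiplying $f$ by
a fixed smooth function of compact support which equals one on $[0,1]^d$, we
may assume that $f$ is $(p,c)$--smooth and bounded by $c$ on $\R^d$. Put
$e_0=G*f$ and $e_i=(G^{[i]}-G^{[i-1]})*f$ for $i\geq1$, so that
$f=\sum_ie_i$. We have
\[
\|\partial^\nu e_i\|_\infty\leq c2^{i(|\nu|-p)}\qquad(|\nu|\leq q_0).
\]
This is clear for $i=0$. For $i\geq1$ it follows by subtracting from $f$ its
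Taylor polynomial of degree $q$ at the point under consideration, because all
moments of $\partial^\nu(G^{[i]}-G^{[i-1]})$ vanish.

Let $\chi_i$ be the indicator of the $2^{-i}$-neighborhood of $\M$, convolved
with a standard mollifier of radius $2^{-i}$. Then $\chi_i=1$ on $\M$,
$\|\partial^\nu\chi_i\|_\infty\leq c2^{i|\nu|}$ for $|\nu|\leq q_0$, and by (A3)
the support of $\chi_i$ has volume at most $c2^{-i(d-d^*)}$. Put
$h_i=\chi_ie_i$, and add to $h_0$ a bounded multiple of a fixed smooth function
with compact support outside $[0,1]^d$ such that $h=\sum_ih_i$ has integral
zero. Then $h=f$ on $\M$, and $h$ vanishes outside a ball around $0$ whose
radius $r_0\geq1$ depends only on $d$. With $p'=p+(d-d^*)/2$ we have for
$|\nu|\leq q_0$
\begin{equation}\label{hi}
\|\partial^\nu h_i\|_\infty\leq c2^{i(|\nu|-p)}\qquad\mbox{and}\qquad
\|\partial^\nu h_i\|_2\leq c2^{i(|\nu|-p')}.
\end{equation}

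In the \emph{second step of the proof} we expand $h$ in shifts and dilations of
$\psi$. Put $a_0=G_0*h$ and $a_j=G_1^{[j]}*h$ for $j\geq1$. Then $\int a_j=0$
and $\|a_j\|_1\leq c$, and taking Fourier transforms shows
\begin{equation}\label{expand}
\sum_{j=0}^J\psi^{[j]}*a_j=G^{[J]}*h.
\end{equation}
Taylor's formula with integral remainder of order $q_0$, the moment conditions
and Minkowski's inequality give
\begin{align*}
\|h_i-G^{[J]}*h_i\|_\infty
&\leq c\min\Big\{\|h_i\|_\infty,\
2^{-Jq_0}\max_{|\nu|=q_0}\|\partial^\nu h_i\|_\infty\Big\},\\
\|G_1^{[j]}*h_i\|_2
&\leq c\min\Big\{\|h_i\|_2,\ 2^{-jq_0}\max_{|\nu|=q_0}\|\partial^\nu h_i\|_2\Big\}.
\end{align*}
We insert (\ref{hi}) and sum over $i$. Since $q_0>p'\geq p>0$, this yields
\begin{equation}\label{bias}
\|h-G^{[J]}*h\|_\infty\leq c2^{-Jp}\qquad\mbox{and}\qquad
\|a_j\|_2\leq c2^{-jp'},
\end{equation}
where the case $j=0$ is trivial. For $\|u\|\geq2r_0$ the decay of $G_0$ and
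$G_1$ implies $|a_j(u)|\leq c2^{-jq_0}\|u\|^{-q_0-d}$. Together with the lower
bound on $\varphi$ we get
\begin{equation}\label{weighted}
\int\frac{a_j(u)^2}{\varphi(u)}\,du\leq c\|a_j\|_2^2+c2^{-2jq_0}
\leq c2^{-j(2p+d-d^*)}.
\end{equation}

In the \emph{third step of the proof} we define the weights. Put
\[
\omega(j,u)=1_{\{j\leq J\}}\cdot\frac{2^{jd}a_j(u)}{\pi_j\varphi(u)}
\qquad\mbox{and}\qquad w_k=\frac{\omega(j_k,U_k)}{K}.
\]
By (\ref{weighted}) and $s>p$,
\[
K\cdot\EXP\|\bw\|^2=\sum_{j=0}^J\frac{2^{2jd}}{\pi_j}\int\frac{a_j^2}{\varphi}
\leq cZ\sum_{j=0}^J2^{2j(s-p)}\leq cZ2^{2J(s-p)}.
\]
From $\int a_j=0$ and (\ref{expand}) we obtain
\[
\EXP\big\{\omega(j_1,U_1)\cdot\big(\psi_\infty+\psi(2^{j_1}(z-U_1))\big)\big\}
=(G^{[J]}*h)(z).
\]
Moreover $\EXP|\omega(j_1,U_1)|\leq c\sum_{j\leq J}2^{jd}\leq cN$. So Lemma
\ref{lebump} and (\ref{bias}) imply
\[
|\EXP\{\omega(j_1,U_1)\,g_{j_1,U_1}(z)\}-f(z)|\leq c(2^{-Jp}+N^{-1})
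\qquad(z\in\M).
\]
Averaging over the patches of $\bx\in\X$ gives the same bound for
$|\EXP\{\bg(\bx)^T\bw\}-\eta(\bx)|$. Finally, $\bg(\bx)^T\bw$ is a sum of
independent terms bounded in absolute value by $|w_k|$, so its variance is at
most $\EXP\|\bw\|^2$.\hfill$\Box$

\medskip
The following tail bound for ridge regression uses none of (A1)--(A3).

\begin{lemma}\label{leridge}
Regard the initial weights and the set $A$ as fixed. Let $V$ be a linear
subspace of $\R^K$ and put $\Gamma(\bx)=\dist(\bg(\bx),V)^2/(m\mu)$. Then for
all $y>0$, $0<v\leq1/2$ and $\bw\in\R^K$
\begin{align*}
&\PROB\{\bX\in A,\ |\bg(\bX)^T\bw^*-\eta(\bX)|>2y\}\\
&\quad\leq\frac2v\Big(\frac{\dim V}{m}+\EXP\big(\Gamma(\bX)-v/2\big)_+\Big)
+2\,\PROB\{\bX\in A\}\cdot e^{-y^2/v}\\
&\qquad+\frac{4}{y^2}\Big(\EXP\big\{1_A(\bX)|\bg(\bX)^T\bw-\eta(\bX)|^2\big\}
+\mu\|\bw\|^2\Big).
\end{align*}
\end{lemma}

\noindent
\textbf{Proof.} Put $\bX_0=\bX$. For $i=0,\dots,m$ let
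$\phi_i=1_A(\bX_i)\bg(\bX_i)/\sqrt{m\mu}$, let $\Phi$ be the matrix with rows
$\phi_i^T$, and let $\bet$ be the vector with entries
$1_A(\bX_i)\eta(\bX_i)$. The symmetric matrix
\[
H=\Phi(\mathrm{Id}+\Phi^T\Phi)^{-1}\Phi^T
\]
has its eigenvalues in $[0,1)$. If $\bX_0\in A$, the Sherman--Morrison formula
gives
\[
\bg(\bX_0)^T\bw^*
=\phi_0^T\Big(\mathrm{Id}+\sum_{i=1}^m\phi_i\phi_i^T\Big)^{-1}
\sum_{i=1}^m\phi_iY_i=\sum_{i=1}^m\frac{H_{0i}}{1-H_{00}}Y_i.
\]
Since $H_{0i}=0$ for $\bX_i\notin A$, it follows that
\begin{equation}\label{loo}
\bg(\bX_0)^T\bw^*-\eta(\bX_0)
=\sum_{i=1}^m\frac{H_{0i}}{1-H_{00}}\big(Y_i-\eta(\bX_i)\big)
+\frac{(H\bet-\bet)_0}{1-H_{00}}.
\end{equation}

In the \emph{first step of the proof} we bound $\PROB\{H_{00}>v\}$. Let
$\mathcal I=\{i:H_{ii}>v\}$ and $\Sigma=\sum_{i\in\mathcal I}\phi_i\phi_i^T$. In
the order of symmetric matrices we have $\Sigma\leq\Phi^T\Phi$, hence
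\[
v|\mathcal I|\leq\sum_{i\in\mathcal I}\phi_i^T(\mathrm{Id}+\Sigma)^{-1}\phi_i
=\operatorname{tr}\big(\Sigma(\mathrm{Id}+\Sigma)^{-1}\big).
\]
The matrix $\Sigma(\mathrm{Id}+\Sigma)^{-1}$ is bounded both by $\mathrm{Id}$
and by $\Sigma$. We compute its trace in an orthonormal basis adapted to
$V\oplus V^\perp$, using the first bound on $V$ and the second on $V^\perp$.
This gives
\[
v|\mathcal I|\leq\dim V+\sum_{i\in\mathcal I}\Gamma(\bX_i)
\leq\dim V+\frac{v|\mathcal I|}{2}+\sum_{i=0}^m\big(\Gamma(\bX_i)-v/2\big)_+.
\]
By exchangeability $\PROB\{H_{00}>v\}=\EXP|\mathcal I|/(m+1)$, which is
therefore at most the first term of the asserted bound.

In the \emph{second step of the proof} we consider the sum in (\ref{loo}) on
the event $\{\bX_0\in A,H_{00}\leq v\}$. From $H^2\leq H$ we get
$\sum_{i\geq1}H_{0i}^2\leq H_{00}(1-H_{00})$. So the squared coefficients of the
sum add up to at most $H_{00}/(1-H_{00})\leq2v$. Given $\bX_0,\dots,\bX_m$,
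Hoeffding's inequality shows that the sum exceeds $y$ in absolute value with
probability at most $2e^{-y^2/v}$. This accounts for the second term.

In the \emph{third step of the proof} we consider the last term in (\ref{loo}).
If $H_{00}\leq v$, its absolute value is at most $2|(H\bet-\bet)_0|$. We have
$H\bet=\Phi\beta^*$, where $\beta^*$ minimizes
$\|\Phi\beta-\bet\|^2+\|\beta\|^2$. Comparison with $\beta=\sqrt{m\mu}\,\bw$
and exchangeability yield
\[
\EXP|(H\bet-\bet)_0|^2=\frac{\EXP\|H\bet-\bet\|^2}{m+1}
\leq\EXP\big\{1_A(\bX)|\bg(\bX)^T\bw-\eta(\bX)|^2\big\}+\mu\|\bw\|^2.
\]
Markov's inequality gives the third term.\hfill$\Box$

\medskip
We now combine the preceding lemmas into our main bound for one trained network.

\begin{lemma}\label{letail}
Let $A$ be a fixed measurable set of images, $a=\PROB\{\bX\in A\}$,
$1\leq m\leq n$, $0<\delta\leq1$ and
$\delta^\zeta/2\leq\Lambda\leq\delta^\zeta$. Assume
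\[
W:=m\cdot a\cdot\delta^{2+\gamma}\geq1.
\]
For $n$ sufficiently large the network $\hat\eta$ trained on $A$ with parameter
$\Lambda$ satisfies
\[
\PROB\{\bX\in A,\ |\hat\eta(\bX)-\eta(\bX)|>y\}
\leq c\cdot a\cdot W^{-\theta}\cdot(\delta/y)^{3/2}\qquad(\delta\leq y\leq1).
\]
\end{lemma}

\noindent
\textbf{Proof.} From $W\geq1$ we get $\delta^{-(2+\gamma)}\leq n$, and in
particular $y\geq\delta\geq n^{-1/2}$. By (\ref{srange}) we have
$|\zeta|\leq2+\gamma$, hence $\Lambda\leq n$. So Lemma \ref{legd} shows
$|\hat\eta(\bx)-\bg(\bx)^T\bw^*|\leq y/3$ for all $\bx$. Put
\[
R=W^{(1-\theta)/(2s)}\geq1,\qquad
v=\tfrac12\,\delta^2R^{d^*-2s}(y/\delta)^{3/2}\leq\tfrac12,\qquad
M=\lceil c_5R\delta^{-1/p}\rceil,
\]
where $c_5\geq1$ is such that $c_4c_5^{d^*-2s}\leq1/4$. Let $J$ be the largest
integer with $2^J\leq W^{1/(2s)}\delta^{-1/p}$. Then $J\geq0$, and
$2^{Jd^*}\leq W\delta^{-\gamma}\leq n$ shows $J\leq J_n$.

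We apply Lemma \ref{leridge} conditionally on the initial weights, with $y/3$ in
place of $y$, with $V$ from Lemma \ref{lerank} and with $\bw$ from Lemma
\ref{leappr}. It remains to bound the expectations of its three terms.

We have $\Gamma(\bx)=\Lambda Z\dist(\bg(\bx),V)^2/K$ and, by the definition of
$\zeta$,
\[
c_4\Lambda M^{d^*-2s}\leq\delta^2R^{d^*-2s}/4\leq v/2.
\]
So Lemma \ref{lerank} gives
$\EXP(\Gamma(\bX)-v/2)_+\leq c\Lambda Z/N^4\leq c/m$, and the first term is at
most
\[
c\cdot\frac{M^{d^*}}{mv}
\leq c\cdot\frac{R^{2s}}{m\delta^{2+\gamma}}\cdot(\delta/y)^{3/2}
=c\cdot a\cdot W^{-\theta}(\delta/y)^{3/2}.
\]

The second term equals
$2a\exp\big(-\frac29R^{2s-d^*}(y/\delta)^{1/2}\big)$. Here $R^{2s-d^*}$ is a
fixed positive power of $W\geq1$, and $y/\delta\geq1$. Since $e^{-x}$ decreases
faster than any power of $x$, this term is at most
$c\cdot a\cdot W^{-\theta}(\delta/y)^{3/2}$ as well.

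By Lemma \ref{leappr} and $\mu\geq1$ the third term is at most
\[
\frac{c}{y^2}\Big(a2^{-2Jp}+\frac{1}{N^2}+\frac{2^{2J(s-p)}}{m\Lambda}\Big).
\]
The choice of $J$ gives $2^{-2Jp}\leq c\delta^2W^{-\theta}$ and
\[
\frac{2^{2J(s-p)}}{m\Lambda}
\leq\frac{2W^{1-\theta}\delta^{2-2s/p}}{m\delta^{2+\gamma-2s/p}}
=2a\delta^2W^{-\theta}.
\]
Also $N^{-2}\leq\delta^{-\gamma}/m=a\delta^2/W\leq a\delta^2W^{-\theta}$. So the
third term is at most $c\cdot a\cdot W^{-\theta}(\delta/y)^2$, which completes
the proof.\hfill$\Box$

\medskip
The last lemma is the known bound for splitting of the sample. We include its
short proof.

\begin{lemma}\label{lehold}
Let $h_1,\dots,h_M$ be fixed classifiers, and let $\hat h$ be one of them which
makes the fewest errors on $m$ independent copies of $(\bX,Y)$. Then
\[
\Ex(\hat h)\leq3\min_i\Ex(h_i)
+c\cdot\Big(\frac{\log(2M)}{m}\Big)^{\frac{1+\alpha}{2+\alpha}}.
\]
\end{lemma}

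\noindent
\textbf{Proof.} Put $\epsilon_i=\Ex(h_i)$, and let $\hat\epsilon_i$ be the
sample mean of $1_{\{h_i(\bX)\neq Y\}}-1_{\{f^*(\bX)\neq Y\}}$. By Lemma
\ref{le1} and (A2) the variance of this random variable is at most
\[
\PROB\{h_i(\bX)\neq f^*(\bX)\}
\leq\inf_{y>0}\Big(Cy^\alpha+\frac{\epsilon_i}{2y}\Big)
\leq c\,\epsilon_i^{\alpha/(1+\alpha)},
\]
where $0^0=1$. Let $x>0$ and $\xi=(x+\log(2M))/m$. By the inequalities of
Bernstein and Young, with probability at least $1-e^{-x}$ we have for all $i$
\[
|\hat\epsilon_i-\epsilon_i|
\leq c\Big(\sqrt{\xi\epsilon_i^{\alpha/(1+\alpha)}}+\xi\Big)
\leq\frac{\epsilon_i}{2}+c\big(\xi^{\frac{1+\alpha}{2+\alpha}}+\xi\big).
\]
The selected index $i^*$ minimizes $\hat\epsilon_i$, so on this event
$\epsilon_{i^*}\leq3\min_i\epsilon_i+c\xi^{(1+\alpha)/(2+\alpha)}$. Here the
term $\xi$ could be dropped because $\epsilon_{i^*}\leq1$. Integration of this
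tail bound gives the assertion.\hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}
Since $\Ex(f_n)\leq1$, we may assume that $n$ is sufficiently large.

\medskip\noindent
\textbf{a)} The block sizes (\ref{blocks}) add up to at most $n$. Because of
$S\leq1+\log_2n$ they satisfy $n_l\geq n/(4(S-l+1)^2)$. Define
\[
E_l=\{\bX\in A_l,\ |\eta_{n,l}(\bX)-\eta(\bX)|>\delta_l\}
\qquad\mbox{and}\qquad b_l=\delta_l^{-\alpha}\cdot\PROB\{\bX\in A_l\}.
\]
The definition of $A_{l+1}$ and the triangle inequality show
\begin{equation}\label{incl}
\{\bX\in A_{l+1}\}\subseteq E_l\cup\{\Delta\leq2\delta_l\}.
\end{equation}

In the \emph{first step of the proof} we show
\begin{equation}\label{step1}
\PROB(E_l)\leq c\cdot\delta_l^\alpha\cdot b_l^{1-\theta}\cdot(S-l+1)^2\cdot
2^{-(S-l)\theta(2+\alpha+\gamma)}.
\end{equation}
We condition on the blocks and the initializations of the first $l-1$ networks.
This fixes $A_l$ and leaves the distribution of $\bX$, of the $l$-th block and
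of the $l$-th initialization unchanged. Let $a=\PROB_{\bX}(A_l)$. The
conditional probability of $E_l$ is at most
\[
c\cdot a^{1-\theta}\cdot(n_l\delta_l^{2+\gamma})^{-\theta}.
\]
If $n_la\delta_l^{2+\gamma}\geq1$, this is Lemma \ref{letail} with
$y=\delta=\delta_l$. Otherwise it holds because the probability is at most $a$.
Jensen's inequality now yields
\[
\PROB(E_l)\leq c\cdot(b_l\delta_l^\alpha)^{1-\theta}
(n_l\delta_l^{2+\gamma})^{-\theta}
=c\cdot\delta_l^\alpha\,b_l^{1-\theta}\,
(n_l\delta_l^{2+\alpha+\gamma})^{-\theta}.
\]
Since $\delta_l=2^{S-l}\delta_S$ and $n\delta_S^{2+\alpha+\gamma}\geq1$, we
obtain (\ref{step1}).

In the \emph{second step of the proof} we show $b_l\leq c$ for $l=1,\dots,S$.
By (\ref{step1}) we have $\PROB(E_l)\leq c\delta_l^\alpha b_l^{1-\theta}$. So
(\ref{incl}) and (A2) imply
\[
b_{l+1}\leq c_6\cdot(1+b_l^{1-\theta})
\]
for some $c_6\geq1$. Starting from $b_1=1$, induction gives
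$b_l\leq(2c_6)^{1/\theta}$.

In the \emph{third step of the proof} we show
\begin{equation}\label{step3}
\Delta\cdot1_{\{f_n(\bX)\neq f^*(\bX)\}}
\leq\delta_S\cdot1_{\{\Delta\leq\delta_S\}}+\sum_{l=1}^S4\delta_l\cdot1_{E_l}.
\end{equation}
Suppose that one of the events $E_l$ occurs, and take the smallest such $l$.
Then $\Delta\leq4\delta_l$. This is trivial for $l=1$, and for $l>1$ it follows
from (\ref{incl}) applied to $l-1$. Now suppose that none of the events occurs,
and let $l=l(\bX)$. If $l<S$, then
\[
|\eta_{n,l}(\bX)-1/2|>\delta_l\geq|\eta_{n,l}(\bX)-\eta(\bX)|,
\]
so $f_n(\bX)=f^*(\bX)$. If $l=S$, then $f_n(\bX)\neq f^*(\bX)$ implies
$\Delta\leq|\eta_{n,S}(\bX)-\eta(\bX)|\leq\delta_S$. This proves (\ref{step3}).

In the \emph{fourth step of the proof} we combine these results. By Lemma
\ref{le1}, (\ref{step3}), (A2), (\ref{step1}) and the second step,
\begin{align*}
\Ex(f_n)&\leq2C\delta_S^{1+\alpha}+8\sum_{l=1}^S\delta_l\,\PROB(E_l)\\
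&\leq c\cdot\delta_S^{1+\alpha}\sum_{i=0}^\infty(i+1)^2\cdot
2^{i(1+\alpha-\theta(2+\alpha+\gamma))}.
\end{align*}
Condition (\ref{supper}) says that $\theta(2+\alpha+\gamma)>1+\alpha$, so the
series converges. The assertion follows from
$\delta_S<2n^{-p/(p(2+\alpha)+d^*)}$.

\medskip\noindent
\textbf{b)} Put $\delta=n^{-p/(2p+d^*+\alpha s)}$, so that
$\Lambda_1=\delta^\zeta$. Lemma \ref{letail} applies with $a=1$, $m=n$ and
$W=n\delta^{2+\gamma}=\delta^{-\alpha/\theta}\geq1$. It gives
\[
\PROB\{|\eta_{n,1}(\bX)-\eta(\bX)|>2^i\delta\}
\leq c\cdot\delta^\alpha\cdot2^{-3i/2}
\]
for all $i\in\N_0$ with $2^i\delta\leq1$. If $f_n(\bX)\neq f^*(\bX)$, then
$|\eta_{n,1}(\bX)-\eta(\bX)|\geq\Delta$. We split the expectation in Lemma
\ref{le1} according to the events $\{\Delta\leq\delta\}$ and
$\{2^i\delta<\Delta\leq2^{i+1}\delta\}$, the latter being empty for
$2^i\delta>1$. This yields
\[
\Ex(f_n)\leq2C\delta^{1+\alpha}
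+c\sum_{i=0}^\infty2^{i+1}\delta\cdot\delta^\alpha\cdot2^{-3i/2}
\leq c\cdot\delta^{1+\alpha}.
\]
\hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
We use periodic images, on which pooling has no effect. For $z\in[0,1]^d$ let
$\bx(z)$ be the image obtained by repeating the patch $z$ with period $\kappa$
in both directions. Let $\Pi$ be the group of the $\kappa^2$ cyclic shifts of
the rows and columns of a patch. Every patch of $\bx(z)$ equals $\pi z$ for some
$\pi\in\Pi$. Hence $\bar f(\bx(z))=f(z)$ whenever $f$ is invariant under $\Pi$.
The images of the cube $B_0=[2/3,1]\times[0,1/3]^{d-1}$ under the elements of
$\Pi$ are pairwise disjoint, since each has its large coordinate at a different
position.

Put
\[
M=\big\lceil(2n)^{1/(p(2+\alpha)+d^*)}\big\rceil,\qquad D=M^{d^*},\qquad
\delta=M^{-p}/4.
\]
Cut $B_0$ into two halves along the first coordinate. Let $z_0$ be the center
of one half. In the other half choose a grid $z_1,\dots,z_D$ of mesh $1/(6M)$,
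centered in this half and lying in an axis-parallel plane of dimension $d^*$.
The balls of radius $1/20$ around $z_0$ and of radius $1/(20M)$ around
$z_1,\dots,z_D$ are pairwise disjoint and contained in $B_0$. Fix a smooth
function $b:\R^d\to[0,1]$ with $b(0)=1$ and $b(z)=0$ for $\|z\|\geq1/20$. For
$\omega\in\{-1,1\}^D$ define
\[
f_\omega(z)=\frac12+\sum_{\pi\in\Pi}\Big(\frac14\,b(\pi z-z_0)
+\delta\sum_{i=1}^D\omega_i\,b\big(M(\pi z-z_i)\big)\Big).
\]
The individual terms of these sums are $(p,c)$--smooth with $c$ independent of
$M$, and they have disjoint supports. So $f_\omega$ is $(p,C_0)$--smooth for
$C_0$ large enough, and it takes values in $[1/4,3/4]$. It is also invariant
under $\Pi$.

Let $\bX$ equal $\bx(z_i)$ with probability $\delta^\alpha/D$ for
$i=1,\dots,D$, and $\bx(z_0)$ with the remaining probability. Let
$\PROB_\omega$ be the distribution with this marginal and with
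$\eta=\bar f_\omega$. Then $\eta(\bx(z_0))=3/4$ and
$\eta(\bx(z_i))=1/2+\omega_i\delta$, so (A2) holds with the constant
$4^\alpha$. The patches lie in a fixed union of $\kappa^2$ points and $\kappa^2$
planes of dimension $d^*$, so (A3) holds for $C_0$ large enough.

If $\omega$ and $\omega'$ differ in one component, the Kullback--Leibler
divergence between the corresponding distributions of $\D_n$ is at most
\[
n\cdot\frac{\delta^\alpha}{D}\cdot\frac{(2\delta)^2}{1/4-\delta^2}
\leq\frac{22\,n\,\delta^{2+\alpha}}{D}\leq\frac{22}{32}<1.
\]
By Pinsker's inequality their total variation distance is less than $3/4$.
Hence for each $i$ the mean over $\omega$ of
$\PROB_\omega\{\tilde f_n(\bx(z_i))\neq(1+\omega_i)/2\}$ is at least $1/8$. By
Lemma \ref{le1} the mean over $\omega$ of the excess risk is at least
\[
D\cdot\frac{\delta^\alpha}{D}\cdot2\delta\cdot\frac18
=\frac{\delta^{1+\alpha}}{4}
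\geq c_2\cdot n^{-\frac{p(1+\alpha)}{p(2+\alpha)+d^*}}.
\]
\hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
Fix a rational $s$ satisfying (\ref{srange}) and (\ref{supper}). Let $\zeta$
and $S$ be as in Theorem \ref{th1} a) for the sample size $n'$, and put
$i=\lceil\zeta S\rceil$. From $|\zeta|\leq2+\gamma$ and
$S-1\leq(\log_2n)/(2+\gamma)$ we get $|i|\leq\log_2n+3+\gamma$. So for $n$
sufficiently large $(d^*,S,s,i)$ describes one of the candidates. Because of
$\delta_l^{1/S}\geq1/2$ we have
\[
\delta_l^\zeta/2\leq\delta_l^{i/S}\leq\delta_l^\zeta\qquad(l=1,\dots,S),
\]
hence Theorem \ref{th1} a) applies to this candidate. Lemma \ref{lehold}, used
conditionally on the first $n'$ observations and on all initializations, gives
\[
\Ex(\hat f_n)\leq3c_1\cdot(n')^{-\frac{1+\alpha}{2+\alpha+\gamma}}
+c\cdot\Big(\frac{\log n}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}.
\]
Since $\gamma>0$, the second term is of smaller order than the first.
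\hfill$\Box$

\end{document}
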